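# Decoupled Causal Discovery with Tilted Weights and Few Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled Causal Discovery (Guan, Wu and Kuang, 2026) finds a Markov boundary (MB) by reweighting the non-target variables to independence, and assembles a CPDAG from such MBs. Its guarantee requires weighting faithfulness, and its cost is exponential in the largest MB. We improve both parts. First, an explicit one-parameter tilt of any decoupling weight identifies the MB for all but finitely many parameter values, with no further assumption. Second, we recover the CPDAG on $d$ variables with $O(d\Delta\binom{\Delta}{\le s})$ MB identifications, where $\Delta$ is the maximum in-degree and $s$ is the size of the largest undirected clique. This is optimal when $s$ is fixed or proportional to $\Delta$. The same arguments close two gaps for conditional independence tests: the worst-case number of tests is $\Theta(d^2+d\Delta^22^\Delta)$ in terms of $\Delta$, and $\Theta(d^{s+3})$ for fixed $s$.

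## 1 Introduction

Observational data determine a faithful causal DAG up to Markov equivalence, and the equivalence class is represented by a completed partially directed acyclic graph (CPDAG). The usual nonparametric route to it is a sequence of conditional independence tests (CITs). Guan et al. (2026) proposed another route. Their main theorem says that, once the non-target variables are reweighted to independence, exactly the members of the MB remain dependent on the target. It assumes strict positivity and a non-cancellation condition called *weighting faithfulness*. Their algorithm DCD-C then recovers the CPDAG from $O(d2^m)$ MB identifications, where $m$ is the largest MB size.

In this paper, we ask which of these assumptions and how many of these identifications are needed. Write $\binom{a}{\le b}=\sum_{j=0}^b\binom aj$. Our contributions are the following.

- We identify the MB without weighting faithfulness, and replace strict positivity by the mere existence of a decoupling weight (Theorem 1).
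- We give an elimination algorithm, DCD-E, whose cost depends on $\Delta$ and $s$ rather than $m$. It is told neither parameter and never makes more identifications than DCD-C (Theorem 2).
- We prove lower bounds that hold for randomized algorithms (Theorem 3).

The resulting worst-case bounds, in the parameter ranges of Theorem 3, are:

| Queries and parameters | Previously | Here |
|---|---|---|
| MBs, fixed $s$ | $O(d2^m)$ | $\Theta(d\Delta^{s+1})$ |
| MBs, unrestricted $s$ | $O(d2^m)$ | $\Theta(d\Delta2^\Delta)$ |
| CITs, unrestricted $s$ | $\Omega(d^2+d\Delta2^\Delta)$ and $O(d^2+d\Delta^22^\Delta)$ | $\Theta(d^2+d\Delta^22^\Delta)$ |
| CITs, fixed $s$, unrestricted $\Delta$ | $2^{\Omega(s)}$ and $d^{O(s)}$ | $\Theta(d^{s+3})$ |
| CITs, fixed $s$, given $\Delta$ | the smaller upper bound of the two rows above | $\Theta(d^2+d\Delta^{s+2})$ |

## 2 Related Work

Xu et al. (2022) showed that each variable affecting the conditional mean is detected by *some* decoupling weight. Guan et al. (2026) treat the whole MB. They show that weighting faithfulness is generic, given a measure on weights that charges no hyperplane, whose existence they assume. Our explicit family borrows two devices. One is the use of exponential or analytic test functions (Bierens, 1990; Scetbon et al., 2022). The other is the substitution of prime powers for variables (Ben-Or and Tiwari, 1988).

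The best previous CIT bounds in terms of $\Delta$ are due to Mokhtarian et al. (2021, 2025). From their algorithm MARVEL we take recursive elimination, scanning by MB size, and local MB updates. The bounds in terms of $s$ are due to Franquesa Monés et al. (2026). Their lower bound holds for each equivalence class, whereas ours is a worst case over classes. Searching only small sets of common children appears in Chickering and Meek (2015), whose parameters count cliques of the skeleton and can be large even when $s=1$. Our final check is the class-II test of Zhang et al. (2024). Earlier lower bounds hide one missing edge in a clique. Ours nest many missing edges and add decoy nodes.

## 3 Tilted Decoupled Causal Discovery

Section 3.1 identifies a single MB, Section 3.2 constructs the graph, and Section 3.3 gives lower bounds. Proofs are in the appendices.

### 3.1 Identifiability of MB via Tilted Decoupling

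Let $O=\{X_0,\dots,X_k\}$ be real random variables with law $P$. The target is $X_0$, and $Z=(X_1,\dots,X_k)$. We use the definitions of Guan et al. (2026).

**Definition 1 (Markov boundary).** A set $M\subseteq Z$ is a *blanket* if $X_0\perp Z\setminus M\mid M$. An inclusion-minimal blanket is a *Markov boundary*, written $\mathrm{MB}(X_0\mid O)$.

**Definition 2 (Decoupling weight).** A measurable $w(Z)>0$ with $\mathbb E\,w(Z)=1$ is a *decoupling weight* if $X_1,\dots,X_k$ are mutually independent under $dP_w=w\,dP$.

Let $p_0=2,\ p_1=3,\dots,p_k$ be the first primes, and put $U_j=1/(1+e^{-X_j})$. For a decoupling weight $w$ and $\theta\ge0$, define

$$w_\theta\propto w\cdot\exp\Big(\sum_{j=1}^kp_j^{-\theta}U_j\Big),\qquad C_i(\theta)=\mathrm{Cov}_{P_{w_\theta}}\big(\exp(2^{-\theta}U_0),\,U_i\big),$$

where $w_\theta$ is normalized to mean one. The tilt is a product over coordinates, so $w_\theta$ is again a decoupling weight.

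**Theorem 1 (MB Identifiability).** *Let $w$ be any decoupling weight. Then the MB is unique, and for all but finitely many $\theta\in[0,\infty)$ and every $i\ge1$,*

$$X_i\in\mathrm{MB}(X_0\mid O)\iff X_i\not\perp X_0\text{ under }P_{w_\theta}\iff C_i(\theta)\ne0.$$

Nothing is assumed about the law of $X_0$ given $Z$. For example, $X_0$ may be the parity of several independent fair bits, where strict positivity fails and $w=1$ detects nothing. One draw of $\theta$ from a continuous distribution succeeds almost surely. Also $|\log(w_\theta/w)|\le k3^{-\theta}$, so the change to $w$ can be arbitrarily small.

The exceptional set cannot be removed or bounded in size, even for faithful DAGs.

**Proposition 1 (No Finite List of Weights Suffices).** *Let $X_1,X_2$ be dependent, with a strictly positive law on $\{0,1\}\times\{0,\dots,N\}$, and fix any $N\ge1$ decoupling weights. There is a binary $X_0$ such that the joint law is strictly positive and faithful to a complete DAG, yet $X_1\perp X_0$ under all $N$ weights.*

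### 3.2 Global Graph Construction

**Assumption 1.** $P$ is Markov and faithful to a DAG $G$ on the $d$ observed variables $V$.

For $s\ge1$, let $\mathfrak G(d,\Delta,s)$ be the class of DAGs on $V$ whose in-degrees are at most $\Delta$ and whose CPDAG has no undirected clique with more than $s$ nodes. We may take $s\le\Delta+1\le d$. An *MB query* returns $\mathrm{MB}(Y\mid O)$ for $Y\in O\subseteq V$. A *CIT* decides whether two single variables are independent given a set.

**Definition 3 (Saturated set).** $O$ is *saturated* if $\mathrm{MB}(Y\mid O)=O\setminus\{Y\}$ for every $Y\in O$.

DCD-E repeatedly removes a node that is a sink in some equivalent DAG. Two facts make this cheap. To recognize such a node, it suffices to delete at most $s$ variables from its MB and check saturation. Moreover, this search is needed only when the node and its MB form a saturated set, and at most $d$ such sets occur during the whole elimination.

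The unknown parameters are handled by doubling a budget $B$. Let $h_B(n)$ be the largest $h\le d$ with $n\binom{n-1}{\le h}\le B$, or $0$ if there is none.

**Algorithm 1 (DCD-E).** Query $\mathrm{MB}(Y\mid V)$ for every $Y$. Then run the round below for $B=1,2,4,\dots$, abandoning a round rather than let it exceed $4dB$ new queries. Answers are stored. No query is made when $O=\{Y\}$ or $O=\mathrm{MB}(Y\mid V)\cup\{Y\}$, where the answer is $O\setminus\{Y\}$.

1. Set $W=V$ and $K_Y=\mathrm{MB}(Y\mid V)\cup\{Y\}$ for all $Y$.
2. Scan $X\in W$ by increasing $|K_X|$. Select the first node that passes the following tests, applied in order until one fails. If no node passes, abandon the round.
   - (T1) $K_X\subseteq K_Y$ for every $Y\in K_X$.
   - (T2) $K_X$ is saturated.
   - (T3) $K_X\setminus H$ is saturated for all $H\subseteq K_X\setminus\{X\}$ with $1\le|H|\le h_B(|K_X|)$.
3. Give $X$ the parents $K_X\setminus\{X\}$ in $\hat G$, and remove $X$ from $W$. For each such parent $Y$, replace $K_Y$ by $\mathrm{MB}(Y\mid K_Y\setminus\{X\})\cup\{Y\}$. If $W\ne\emptyset$, go to Step 2.
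4. Compute the CPDAG of $\hat G$. For each of its undirected cliques $C$, including singletons, and each $Y\in C$, let $F$ consist of $C$ and the directed parents of $Y$. If $\mathrm{MB}(Y\mid F)=F\setminus\{Y\}$ in every case, return this CPDAG. Otherwise abandon the round.

**Theorem 2 (Soundness, Completeness and Cost of DCD-E).** *Under Assumption 1, with $G\in\mathfrak G(d,\Delta,s)$, DCD-E returns the CPDAG of $G$ after at most*

$$16\,d(\Delta+1)\binom{\Delta}{\le s}$$

*MB queries, each of which DCD-C also makes. A version using only CITs returns the CPDAG after at most $\binom d2+16\,d(\Delta+1)^2\binom{\Delta}{\le s}$ tests.*

On a star with edges directed outward, DCD-C makes at least $2^{d-1}$ queries and DCD-E at most $64d$.

There are only finitely many possible queries, so Theorems 1 and 2 combine directly.

**Corollary 1.** *Suppose also that $P$ has a strictly positive density. For each pair $(Y,O)$, fix any decoupling weight for $O\setminus\{Y\}$, such as the product of the marginal densities divided by the joint density. For all but finitely many $\theta$, DCD-E with the identifier $\{X_i:C_i(\theta)\ne0\}$ returns the true CPDAG within the bound of Theorem 2.*

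### 3.3 Optimality

**Theorem 3 (Lower Bounds).** *Consider a possibly randomized algorithm that, for every $G\in\mathfrak G(d,\Delta,s)$, makes at most $q$ queries and returns the CPDAG with probability at least $2/3$.*

*(a) Let $2\le s\le\Delta+1$ and $\Delta_0\le\Delta\le d/2$. Then $q=\Omega\big(ds\binom\Delta{\le s}\big)$ for MB queries, and $q=\Omega\big(d^2+ds^2\binom\Delta{\le s}\big)$ for CITs. Here $\Delta_0$ and the implied constants are absolute.*

*(b) Fix $s\ge1$, and let $\Delta_0(s)\le\Delta\le d-1$. Then $q=\Omega_s(d\Delta^{s+1})$ for MB queries, and $q=\Omega_s(d^2+d\Delta^{s+2})$ for CITs.*

Part (a) with $s=\Delta+1$ shows that MARVEL is optimal as a function of $d$ and $\Delta$. Part (b) with $\Delta=d-1$ gives the exact exponent $s+3$. Thus no algorithm learns the CPDAG with $2^{O(s)}\mathrm{poly}(d)$ tests, although that many suffice to verify a proposed one (Zhang et al., 2024).

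## 4 Discussion

A small explicit tilt makes weighting faithfulness unnecessary. Once MBs can be identified, the cost of graph construction is polynomial in the in-degree and exponential only in the size of the undirected cliques. All results are at the population level, and we report no experiments. Appendix C lists what remains open.

## A Omitted Proofs

### A.1 MB Identifiability

**Lemma A.1.** *If $w$ is a decoupling weight, the MB is unique, and $X_i$ lies outside it if and only if $X_i\perp O\setminus\{X_i\}$ under $P_w$.*

*Proof.* A set $M$ is a blanket exactly when each $P(X_0\in A\mid Z)$ is almost surely a function of $M$. The measures $P$ and $P_w$ have the same null sets and the same conditional law of $X_0$ given $Z$. Hence they have the same blankets.

Under $P_w$, the set $R=Z\setminus M$ is independent of $M$. So $M$ is a blanket if and only if $R\perp(X_0,M)$ under $P_w$. Since the members of $R$ are mutually independent, this implies that each of them is independent of all other variables in $O$ jointly. The converse follows by factoring them out one at a time. Thus the blankets are exactly the supersets of the stated set. ∎

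**Proof of Theorem 1.** If $X_i$ is outside the MB, Lemma A.1 applied to $w_\theta$ gives independence, and hence $C_i(\theta)=0$, for every $\theta$. Now let $X_i$ be in the MB. Nonzero covariance implies dependence, so it suffices to show that $C_i$ has finitely many zeros.

The $U_j$ are bounded, so the following functions of $\eta=(\eta_0,\dots,\eta_k)$ are entire:

$$L(\eta)=\mathbb E_{P_w}e^{\sum_{j=0}^k\eta_jU_j},\qquad L_j(\eta_j)=\mathbb E_{P_w}e^{\eta_jU_j},\qquad N_i=L_i\,\partial_iL-L_i'\,L.$$

At $\eta(\theta)=(p_0^{-\theta},\dots,p_k^{-\theta})$, the normalizer of $w_\theta$ is $\Pi=\prod_{j\ge1}L_j$. Therefore

$$C_i(\theta)=\frac{\partial_iL}{\Pi}-\frac L\Pi\cdot\frac{L_i'}{L_i}=\frac{N_i(\eta(\theta))}{L_i\,\Pi}.$$

Suppose $N_i\equiv0$. Then $L/L_i$ does not depend on $\eta_i$ on $\mathbb R^{k+1}$, so $L=L_i\cdot L|_{\eta_i=0}$. By uniqueness of moment generating functions, $U_i$ is independent of $(U_j)_{j\ne i}$ under $P_w$. The logistic map is injective, so this contradicts Lemma A.1.

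Hence $N_i=\sum_\alpha a_\alpha\eta^\alpha$ has a nonzero coefficient, and $\sum|a_\alpha|<\infty$. We have

$$N_i(\eta(\theta))=\sum_\alpha a_\alpha n_\alpha^{-\theta},\qquad n_\alpha=\prod_jp_j^{\alpha_j}.$$

The integers $n_\alpha$ are distinct by unique factorization. Let $n_\beta$ be the smallest one with $a_\beta\ne0$. Dominated convergence gives $n_\beta^\theta N_i(\eta(\theta))\to a_\beta$ as $\theta\to\infty$. So the zeros in $[0,\infty)$ form a bounded set. They are zeros of a nonzero entire function of $\theta$, so there are finitely many. ∎

**Proof of Proposition 1.** Choose $g\ne0$ on $\{0,\dots,N\}$ such that $g(X_2)$ has mean zero under each weight. This is possible because there are $N$ linear equations in $N+1$ unknowns, and such a $g$ is nonconstant. Next choose $f$ such that

- $\mathbb E[f(X_2)+g(X_2)\mid X_1=1]\ne\mathbb E[f(X_2)\mid X_1=0]$, and
- $f(x)+g(x)P(X_1=1\mid X_2=x)$ is nonconstant.

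Each requirement excludes a proper affine subspace, the first because $X_1\not\perp X_2$. For small $\varepsilon>0$, set

$$P(X_0=1\mid x_1,x_2)=\tfrac12+\varepsilon\big(x_1g(x_2)+f(x_2)\big).$$

Under each weight, averaging over $X_2$ removes the dependence on $x_1$.

Under $P$, the choice of $f$ gives $X_0\not\perp X_1$ and $X_0\not\perp X_2$. Nonconstancy of $g$ gives $X_0\not\perp X_1\mid X_2$ and $X_0\not\perp X_2\mid X_1$. Finally, $X_1\not\perp X_2\mid X_0$ for small $\varepsilon$, by continuity. So no conditional independence holds. ∎

### A.2 Soundness and Completeness of DCD-E

Write $D\sim G$ for Markov equivalence and $\mathrm{An}(O)$ for $O$ together with its ancestors. A set $A$ is *ancestral* if $\mathrm{An}(A)=A$. A *family* is a node together with its parents. We use these standard facts under Assumption 1.

- **(F1)** $\mathrm{MB}(Y\mid O)$ is the set of $Y'\in O\setminus\{Y\}$ with $Y\not\perp Y'\mid O\setminus\{Y,Y'\}$. So membership is symmetric. The MB lies in every blanket. If $O$ is ancestral in $D\sim G$, the MB consists of the parents, children and spouses of $Y$ in $D[O]$ (Pearl, 1988).
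- **(F2)** $S$ d-separates $a,b$ if and only if it separates them in the moral graph of $\mathrm{An}(S\cup\{a,b\})$. A law is Markov to a DAG if, in some topological order, each node is independent of its predecessors given its parents (Lauritzen et al., 1990).
- **(F3)** An edge $a\to b$ is *covered* if $\mathrm{Pa}(b)=\mathrm{Pa}(a)\cup\{a\}$. Reversing it gives an equivalent DAG, and such reversals connect any two equivalent DAGs (Chickering, 1995). A reversal swaps two in-degrees, so equivalent DAGs have the same maximum in-degree.
- **(F4)** If every d-separation of $\hat G$ holds in $G$, then $G$ can be turned into $\hat G$, through DAGs, by covered reversals and edge additions (Chickering, 2002, Theorem 4).
- **(F5)** A CPDAG has no partially directed cycle and no induced subgraph $a\to b-c$ (Andersson et al., 1997).

By (F5), the nodes of an undirected clique have the same directed parents. Also:

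$(*)$ In any DAG of the class, a node and its parents along edges undirected in the CPDAG form an undirected clique.

Indeed, two such parents are adjacent, since otherwise they form a v-structure, and their edge is undirected by (F5).

**Lemma A.2 (Restriction).** *If $\mathrm{MB}(Y\mid W)\cup\{Y\}\subseteq O\subseteq W$, then $\mathrm{MB}(Y\mid O)=\mathrm{MB}(Y\mid W)$.*

*Proof.* The set $M=\mathrm{MB}(Y\mid W)$ is a blanket in $O$, so it contains $M'=\mathrm{MB}(Y\mid O)$. We have $Y\perp M\setminus M'\mid M'$ and $Y\perp W\setminus(M\cup\{Y\})\mid M$. By contraction, $M'$ is a blanket in $W$, so $M'=M$. ∎

**Lemma A.3 (Updates).** *Every round maintains $K_Y=\mathrm{MB}(Y\mid W)\cup\{Y\}$ for $Y\in W$. Removing $X$ changes MB membership only for pairs inside $K_X$.*

*Proof.* Let $W'=W\setminus\{X\}$. If $Y\notin K_X$, then $X\notin K_Y$, so $\mathrm{MB}(Y\mid W')=\mathrm{MB}(Y\mid W)$ by Lemma A.2. With symmetry, this proves the second claim.

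If $Y\in K_X\setminus\{X\}$, each member of $\mathrm{MB}(Y\mid W')$ therefore lies in $K_Y\cup K_X$, which equals $K_Y$ by (T1). Lemma A.2 gives $\mathrm{MB}(Y\mid W')=\mathrm{MB}(Y\mid K_Y\setminus\{X\})$. ∎

**Lemma A.4 (Sink Test).** *Let $W$ be ancestral in $D\sim G$, let $X\in W$, and let $K=\mathrm{MB}(X\mid W)\cup\{X\}$.*

1. *If $X$ has no child in $W$, then $|K|\le\Delta+1$ and $X$ passes (T1)–(T3).*
2. *If $K$ is saturated, then $K$ is a family of $D$.*
3. *Suppose $K\setminus H$ is saturated for all $H\subseteq K\setminus\{X\}$ with $|H|\le s$. Then reversing some edges inside $W$ gives $D'\sim G$ in which $X$ has no child in $W$.*

*Proof.* In (1), $K$ is the family of $X$. Any two members are adjacent or are both parents of $X$. So they lie in each other's MB relative to every set containing them and $X$. This gives all three tests.

For (2) and (3), fix a topological order of $D[W]$. List $K$ in this order as $y_1,\dots,y_n$, with $X=y_r$, and put $J_j=\{y_1,\dots,y_j\}$.

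*Claim: if $j\ge r$ and $J_j$ is saturated, then $\mathrm{Pa}(y_j)=J_{j-1}$.*

Let $A$ be the initial segment of $W$ ending at $y_j$. It is ancestral, and $y_j$ has no child in it. Suppose $y_j$ is neither $X$ nor a child of $X$. Then it is not a parent, child or spouse of $X$ in $D[A]$. By (F1), $\mathrm{MB}(X\mid A)\subseteq J_{j-1}$. Lemma A.2 gives $y_j\notin\mathrm{MB}(X\mid J_j)$, contradicting saturation.

So $y_j$ is $X$ or a child of $X$, and its parents lie in $K$. Hence $\mathrm{MB}(y_j\mid A)=\mathrm{Pa}(y_j)\subseteq J_{j-1}$. Lemma A.2 and saturation give $\mathrm{Pa}(y_j)=\mathrm{MB}(y_j\mid J_j)=J_{j-1}$. This proves the claim, and $j=n$ gives (2).

For (3), put $j_0=\max(r,n-s)$ and $T=\{y_{j_0},\dots,y_n\}$. The claim applies to every $j\ge j_0$. Thus the edge between any two consecutive nodes of $T$ is covered, and reversing it gives the same structure with those two nodes swapped. By (F3), every ordering of $T$ gives an equivalent DAG.

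So $T$ is an undirected clique and $|T|\le s$, which forces $j_0=r$. Therefore $T$ contains $X$ and all its children in $W$. Reorder $T$ to put $X$ last. ∎

**Lemma A.5 (Soundness).** *In any round, the checks in Step 4 all hold if and only if $\hat G\sim G$.*

*Proof.* If $\hat G\sim G$, then $F\setminus\{Y\}$ consists of neighbors of $Y$ in $G$. These cannot be separated from $Y$, so every check holds.

Suppose $\hat G\not\sim G$. By Lemma A.3 and (F2), $P$ is Markov to $\hat G$, so (F4) applies. Its sequence contains an addition. Let the last one add $a\to Y$ to $D$, giving $D'\sim\hat G$. Reversals and additions preserve the Markov property, so $P$ is Markov to $D$. Since $D'$ is acyclic, $a$ is a non-descendant of $Y$ in $D$. Hence $Y\perp a\mid\mathrm{Pa}_D(Y)$.

By $(*)$, the family $F$ of $Y$ in $D'$ is one of the sets checked for $Y$. That check fails because $a\notin\mathrm{MB}(Y\mid F)$. ∎

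Put $B^*=(\Delta+1)\binom\Delta{\le s}$.

**Lemma A.6 (Completeness).** *Run a round with $B\ge B^*$ and no cap on queries. It tests only nodes with $|K_X|\le\Delta+1$, and it produces $\hat G\sim G$.*

*Proof.* We maintain a DAG $D\sim G$ in which $W$ is ancestral and every removed node has its assigned parents. Initially $D=G$.

By Lemma A.4(1), a sink of $D[W]$ passes all tests. So the scan stops at some $X$ with $|K_X|\le\Delta+1$. For this node $h_B(|K_X|)\ge s$, and Lemma A.4(3) supplies $D'$. In $D'$, the set $W\setminus\{X\}$ is ancestral, the parents of $X$ are $K_X\setminus\{X\}$, and previously removed nodes keep their parents. Replace $D$ by $D'$. When $W$ is empty, $D=\hat G$. ∎

## B Computational Complexity

### B.1 Upper Bound

**Proof of Theorem 2.** Consider the round of Lemma A.6. Note that $B\ge(\Delta+1)^2$, and that $B\ge s2^{s-1}$ because $s\le\Delta+1$. There are four sources of queries, and each costs at most $dB$.

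- *Test (T2).* Each $K_X$ only shrinks, so it takes at most $\Delta+1$ values of size at most $\Delta+1$. Each value costs at most $\Delta+1$ queries.
- *Test (T3).* Every set $W$ that occurs is ancestral in the final $\hat G\sim G$. By Lemma A.4(2) applied to $\hat G$, every set $K$ reaching (T3) is one of the $d$ families of $\hat G$. With $n=|K|$, its queries have the form $\mathrm{MB}(Y\mid K\setminus H)$, where $Y\in K$, $H\subseteq K\setminus\{Y\}$ and $1\le|H|\le h_B(n)$. There are at most $B$ of these, however often $K$ is tested.
- *Step 3.* Each removal costs at most $\Delta$ queries.
- *Step 4.* By $(*)$, each node is the last node in $\hat G$ of at most $2^{s-1}$ undirected cliques. Each clique costs at most $s$ queries.

So this round respects the cap $4dB$ and returns. By Lemma A.5, any output, from this round or an earlier one, is correct. The first power of two $B\ge B^*$ is less than $2B^*$. The total is therefore at most $d+4d(2B-1)\le16dB^*$.

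*Comparison with DCD-C.* After the initial queries, every query $\mathrm{MB}(Y\mid O)$ in every round has $O\subseteq\mathrm{MB}(Y\mid V)\cup\{Y\}$. In Steps 2 and 3, this follows from (T1) and the shrinking of $K_Y$. In Step 4, it holds because the endpoints of each edge of $\hat G$ lie in each other's initial MB. DCD-C makes the initial queries and all queries of this form, except the two cases that Algorithm 1 skips.

*CIT version.* By (F1), the initial MBs cost $\binom d2$ tests, and a query on $O$ costs $|O|-1$. Count tests in the cap, define $h_B$ by $n^2\binom{n-1}{\le h}\le B$, and multiply $B^*$ by $\Delta+1$. Lemma A.6 is unchanged, and (T3) still costs at most $B$ per family.

In that round, every other query costs at most $\Delta$ tests. For (T2) this is Lemma A.6. In Step 3, only pairs inside $K_X$ need retesting, by Lemma A.3. In Step 4, $F$ lies in the family of the last node of $C$. The same count gives the stated bound. ∎

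### B.2 Lower Bounds

Every DAG has a faithful Gaussian law (Spirtes et al., 2000), so we may answer queries by d-separation.

An *$s$-ladder* on ordered nodes $v_1,\dots,v_n$ is built as follows. Choose cuts $0=c_0<c_1<\dots<c_r<n$ with $2\le c_i-c_{i-1}\le s+1$ and $n-c_r\le s$. Put $L_i=\{v_1,\dots,v_{c_i}\}$ and $b_i=v_{c_i}$, and choose $a_i\in L_i\setminus\{b_i\}$. From the complete DAG in this order, delete the $r$ edges $a_i\to b_i$.

**Lemma B.1 (Ladders).** *The only d-separations between two nodes of an $s$-ladder are $a_i\perp b_i\mid L_i\setminus\{a_i,b_i\}$ for $1\le i\le r$. Its undirected cliques have at most $s$ nodes.*

*Proof.* Apply (F2) with $O=S\cup\{a,b\}$, and let $v_j$ be the last node of $O$. If $j$ is not a cut, or if $j=c_i$ and $a_i\notin\mathrm{An}(O)$, then $\mathrm{An}(O)$ is the family of $v_j$. Its moral graph is complete.

Otherwise $j=c_i$ and $\mathrm{An}(O)=L_i$. The sets $L_i\setminus\{a_i\}$ and $L_i\setminus\{b_i\}$ are the families of $v_j$ and $v_{j-1}$, and $b_i$ has no child in $L_i$. So the moral graph lacks exactly the edge $a_ib_i$. Separation then holds exactly when $\{a,b\}=\{a_i,b_i\}$ and $O=L_i$.

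In any DAG, (F2) shows that nonadjacent $a,b$ are d-separated by $\mathrm{An}(\{a,b\})\setminus\{a,b\}$. The separator of $a_i,b_i$ is unique, so $\mathrm{An}(\{a_i,b_i\})=L_i$ in every equivalent DAG. Hence all edges leaving $L_i$ are directed in the CPDAG. An undirected clique therefore lies among the last $n-c_r\le s$ nodes, or inside a layer $L_i\setminus L_{i-1}$ of at most $s+1$ nodes.

It cannot be a whole layer. If the layer contains $a_i$, it is not a clique. If $a_i\in L_{i-1}$, the other nodes of the layer are ancestors of $b_i$ in every equivalent DAG, so their edges into $b_i$ are directed. ∎

**Proof of Theorem 3(a).**

*Instances.* Split $V$ into a core $C$ of size $\Delta$ and a set $\Lambda$ of at least $d/2$ leaves. The reference DAG $G_0$ is complete on $C$, and every leaf has parent set $C$.

For a random instance, choose a uniform leaf $x^*$ and put it first, followed by $C$ in uniform order. On these $\Delta+1$ nodes, place an $s$-ladder with $c_i=k_i+1$ and $a_i=v_{c_i-1}$. The numbers $k_i\ge2$ are chosen below, independently of $x^*$ and the order. Every other leaf is a *decoy* with parent set $C$. All in-degrees are at most $\Delta$.

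The pairwise d-separations of this instance differ from those of $G_0$ only by the $r$ ladder statements. For $O\subseteq C\cup\{x^*\}$ this is Lemma B.1. If $O$ contains a decoy, both moral graphs in (F2) consist of the clique $C$ and some leaves, each joined to exactly $C$. They differ only in the presence of $x^*$ when $x^*\notin O$. This does not affect separation, since the neighbors of $x^*$ form a clique.

In particular, each pair $a_i,b_i$ still has a unique separator. So the proof of Lemma B.1 bounds the undirected cliques within $C\cup\{x^*\}$ and directs all edges leaving $L_r$. For $v\in C\setminus L_r$ and a decoy $x$, (F5) excludes $x^*\to v-x$. Thus no undirected edge meets a decoy, and the instance lies in $\mathfrak G(d,\Delta,s)$.

*Cuts.* For large $\Delta$, we arrange that

$$k_i\ge s/4\ \text{ for all } i,\qquad \Pr\big[k\in\{k_1,\dots,k_r\}\big]\le12\binom\Delta k\Big/\binom\Delta{\le s}\ \text{ for all } k.\tag{1}$$

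For $j\le0.4\Delta$ we have $\binom\Delta{j-1}\le\frac23\binom\Delta j$. Hence $\binom\Delta{\le t}\le3\binom\Delta t$ for $t\le0.4\Delta$.

If $s\le0.4\Delta$, take $k_1=s$ and $k_r=\Delta-s$, with gaps of 2 or 3. Then $\binom\Delta{k_i}\ge\binom\Delta s$, which gives (1).

If $s>0.4\Delta$, let $t_0=\lfloor0.4\Delta\rfloor$ and $t_1=\min(s,\lfloor\Delta/2\rfloor-1)$. Draw $t\in[t_0,t_1]$ with probability $\binom\Delta t/\Sigma$, where $\Sigma$ is the normalizing sum. Take $r=2$, $k_1=t$ and $k_2=\Delta-t$. The gap lies between $2$ and $0.2\Delta+2\le s+1$. For large $\Delta$ we have $t_0\ge s/4$ and $\binom\Delta{\le s}\le4\binom\Delta{\le t_1}\le12\Sigma$, which gives (1).

*Queries.* A fixed query $\mathrm{MB}(Y\mid O)$ is answered differently from $G_0$ only if $O=L_i$ and $Y\in\{a_i,b_i\}$ for some $i$. Put $k=|O|-1$. This event is impossible unless $k\ge\max(2,s/4)$, and then its probability is at most

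$$\frac{12\binom\Delta k}{\binom\Delta{\le s}}\cdot\frac1{|\Lambda|\binom\Delta k}\cdot\frac2k\ \le\ \rho:=\frac{96}{|\Lambda|\,s\binom\Delta{\le s}}.$$

For a CIT, the factor $2/k$ becomes $1/\binom k2\le64/s^2$, and we take $\rho=768\big/\big(|\Lambda|s^2\binom\Delta{\le s}\big)$.

Fix the algorithm's coins and follow its first $q$ queries when answered according to $G_0$. The instance departs from these answers with probability at most $q\rho$. Otherwise the output is one fixed CPDAG. A CPDAG determines $x^*$ as the leaf in the separator of a nonadjacent core pair. So this fixed output is correct with probability at most $1/|\Lambda|$. Averaging over the coins gives $2/3\le q\rho+1/|\Lambda|$, hence $q=\Omega(1/\rho)$.

For the term $d^2$, place one v-structure on a uniform triple and leave the other nodes isolated. This DAG lies in $\mathfrak G(d,2,1)$. A fixed CIT distinguishes it from the empty graph with probability at most $3/\binom d2$. The same argument gives $q=\Omega(d^2)$. ∎

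**Proof of Theorem 3(b).** Take $r$ maximal with $n=r(s+1)+s\le\Delta+1$. For large $\Delta$ we have $n\ge\Delta+1-s$ and $r\ge n/(2s+1)$. Use the cuts $c_i=i(s+1)$.

On $n$ given nodes, choose the chain $L_1\subset\dots\subset L_r$, order the nodes between cuts by index, and choose each $a_i$ in at least $i$ ways. By Lemma B.1, distinct choices give inequivalent ladders. Their number $N$ satisfies

$$N\ge\frac{n!\,r!}{((s+1)!)^{r+1}},\qquad N^{1/r}\ge\frac{(n/e)^{s+1}(r/e)}{((s+1)!)^2}=\Omega_s(n^{s+2}).$$

Fix $g=\lfloor d/n\rfloor$ disjoint blocks of $n$ nodes. Place one such ladder on each block and isolate the remaining nodes. This gives $N^g$ inequivalent members of $\mathfrak G(d,\Delta,s)$, each with $R=gr\ge d/(4s+2)$ ladder statements. Fix coins for which the algorithm succeeds on at least $2/3$ of them.

A query with an isolated target returns the empty set. Any other query $\mathrm{MB}(Y\mid O)$ returns either all other nodes of $O$ in the block of $Y$, or all but one. In the second case it exposes one ladder statement. We may assume that no statement is exposed twice, because the algorithm can answer such later queries itself.

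A run is then determined by the at most $R$ times of exposure and the omitted nodes. So the number of distinct outputs is at most

$$\binom q{\le R}n^R\le\binom{q+R}Rn^R\le\Big(\frac{e(q+R)n}R\Big)^R.$$

This must be at least $\frac23N^g$. Taking $R$-th roots,

$$q+R\ge\frac2{3e}\cdot\frac{R\,N^{1/r}}n=\Omega_s(Rn^{s+1}).$$

For $\Delta\ge\Delta_0(s)$, this gives $q=\Omega_s(d\Delta^{s+1})$.

For CITs, the times of exposure alone determine the run. The factor $n^R$ disappears, and $q=\Omega_s(d\Delta^{s+2})$. The $\Omega(d^2)$ argument in part (a) applies to every $s\ge1$. ∎

## C Limitations and Future Directions

**Decoupling weights.** Theorem 1 assumes an exact decoupling weight and gives no lower bound on $|C_i(\theta)|$. A finite-sample guarantee would need such a margin, together with control of the error in the estimated weight.

**Graph construction.** When $s$ grows but $s=o(\Delta)$, our bounds do not match. For $\Delta\le d/2$, they differ by at most a factor $O(\Delta/s)$ for MB queries and $O((\Delta/s)^2)$ for CITs. The CIT lower bounds concern tests between two single variables, and we do not treat latent confounders.
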